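\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{fullpage}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newcommand{\rnk}{\mathrm{rank}}
\newcommand{\rng}{\mathrm{range}}
\newcommand{\spn}{\mathrm{span}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{An In-Face Frank-Wolfe Method with Delayed Release of Faces:\\ Linear Convergence at Bounded Rank for Matrix Completion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For matrix completion, the in-face Frank-Wolfe method of Freund, Grigas and Mazumder guarantees error $O(1/k)$ and rank at most $k+1$ after $k$ steps. We improve both bounds by changing when and how the method leaves a face. For a convex objective with $L$-Lipschitz gradient over the spectrahedron, let $\rho$ be the least $r$ such that at most $r$ eigenvalues of the optimal gradient are closer than $L/r$ to the smallest one. Our method keeps the $O(1/k)$ guarantee, never exceeds rank $R=O(\rho\log^2(2\rho))$, and has certified error at most $Le^{R-k/R}$. It does not know $\rho$. An iteration computes one extreme eigenvector of the current gradient and optimizes approximately over a face of rank at most $R$. We assume no quadratic growth, no strict complementarity and no uniqueness. A lower bound shows that the exponent $k/R$ is optimal, up to the factor $\log^2(2\rho)$, among methods built from Frank-Wolfe and in-face steps. For matrix completion with a nonzero optimal residual, $\rho$ has an explicit bound that does not involve the dimensions.
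\end{abstract}

\section{Introduction}

In matrix completion one sees the entries of $X\in\mathbb{R}^{m\times n}$ on an index set $\Omega$ and looks for a low-rank matrix that fits them. The usual convex formulation bounds the nuclear norm:
\begin{equation}\label{mc}
f^*:=\min_{\|Z\|_{N1}\le\delta} f(Z),\qquad f(Z):=\frac12\sum_{(i,j)\in\Omega}(Z_{ij}-X_{ij})^2 .
\end{equation}
The Frank-Wolfe method \cite{fw} suits this problem because a step needs only one leading singular pair of a sparse matrix. However, every step can raise the rank.

Freund, Grigas and Mazumder \cite{fgm} counter this growth with \emph{in-face} steps, which stay in the minimal face of the current point. Their main result \cite[Theorem 2]{fgm} bounds the optimality gap on a set of diameter $D$ by
\[
\frac{2LD^2}{\gamma_1N^a+\gamma_2N^b+N^c}.
\]
Here $N^c$ counts regular Frank-Wolfe steps, $N^a$ and $N^b$ count two kinds of in-face steps, and $\gamma_1,\gamma_2\in[0,1]$ are parameters. If each regular step is paired with a full optimization over the current face, the bound after $k$ such pairs is $2LD^2/k$ \cite[Proposition 1]{fgm}. For \eqref{mc}, the a priori tradeoff that they set out to improve is
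\begin{equation}\label{old}
f(Z^k)-f^*\le \frac{8\delta^2}{k}\qquad\text{and}\qquad \rnk(Z^k)\le k+1 .
\end{equation}
Their rank bound decreases with each in-face step taken on the boundary, but their analysis does not promise any such steps.

\medskip
\noindent{\bf Faster rates and their hypotheses.} Later work obtains faster rates over the nuclear norm ball or the spectrahedron under further assumptions. Allen-Zhu et al.\ \cite{ahhl} prove linear convergence under strong convexity, using at each step as many singular pairs as the rank of the solution. Garber \cite{g19} treats a rank-one solution whose gradient has an eigengap. Ding et al.\ \cite{dfxy} compute several eigenvectors and solve a small semidefinite problem at each step, and obtain a linear rate under quadratic growth and strict complementarity. Qi et al.\ \cite{qwz} replace the linear oracle by a nonconvex spectral one.

Closest to our work are two papers of Garber that use three extreme eigenvectors per step and allow solutions of any rank. The first \cite{g25} assumes quadratic growth and strict complementarity. The second \cite{g26} assumes quadratic growth and that all solutions have the same rank. Its rate depends on the growth constant and on the smallest positive eigenvalue of a solution, and without the two assumptions its guarantee is $O(1/k)$.

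We ask whether both halves of \eqref{old} can be improved with no hypothesis of this kind, and with the ordinary Frank-Wolfe oracle. We show that they can. Our method lets its face grow for a whole cycle of steps. It then releases part of the face, and keeps the directions that the gradient favors even if the iterate gives them no weight. For any fixed $\gamma\in[1/2,1)$ it achieves
\begin{equation}\label{new}
f(Z^k)-f^*\le\min\left\{\frac{8\delta^2}{\gamma k},\ 2\delta^2e^{R-k/R}\right\}\qquad\text{and}\qquad\rnk(Z^k)\le\min\{k+1,R\}.
\end{equation}
Here $R=O(\rho\log^2(2\rho))$, and $\rho$ is at most any $r$ with $r(\sigma_1-\sigma_{r+1})\ge2\delta$, where $\sigma_1\ge\sigma_2\ge\cdots$ are the singular values of the optimal residual. So the size $r$ of the leading cluster and the condition number $\delta/(\sigma_1-\sigma_{r+1})$ enter the rate through their sum, and not through their product.

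Several ingredients have precedents. Optimizing over the span of past singular vectors appears in \cite{sgs}, and a model over a retained subspace underlies the spectral bundle method \cite{hr}. Keeping the lowest Ritz vectors is the thick restart of eigenvalue solvers \cite{ssw}. Comparing two estimates of a Gram determinant is familiar from greedy approximation \cite{dpw}, and our dyadic decomposition is the one behind the Rademacher--Menshov inequality. The acceptance test on reciprocal gaps is modeled on \cite{fgm}. The main new ingredient is the potential \eqref{pot}, which measures the quality of a face and makes no reference to the distance from a solution.

\subsection{Organization/Results}

Section \ref{method} presents the method over the spectrahedron and proves its guarantee, Theorem \ref{main}. Section \ref{completion} applies it to \eqref{mc}, derives \eqref{new}, and sharpens the rank bound for late iterates. Section \ref{lower} proves the lower bound, Theorem \ref{lb}. One inequality in the proof of Theorem \ref{main} is established in Appendix \ref{app}.

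\subsection{Notation}

We write $\mathbb{S}^N$ for the symmetric $N\times N$ matrices, $\bullet$ for the trace inner product, and $\cS:=\{W\in\mathbb{S}^N:W\succeq0,\ I\bullet W=1\}$ for the spectrahedron. The Frobenius, nuclear and spectral norms are $\|\cdot\|_F$, $\|\cdot\|_{N1}$ and $\|\cdot\|$. For a subspace $V\subseteq\mathbb{R}^N$, the set $\cF(V):=\{W\in\cS:\rng(W)\subseteq V\}$ is a face of $\cS$. The \emph{Ritz values and vectors} of $G\in\mathbb{S}^N$ on $V$ are the eigenvalues and orthonormal eigenvectors of the compression of $G$ to $V$. For $M\succ0$ let $\dist_M^2(v,V):=\min_{x\in V}(v-x)^\top M(v-x)$. The matrix $X_\Omega$ agrees with $X$ on $\Omega$ and is zero elsewhere.

\section{Frank-Wolfe Steps, Working Faces, and Delayed Release}\label{method}

Section \ref{completion} will express \eqref{mc} as an instance of
\begin{equation}\label{P}
F^*:=\min_{W\in\cS}F(W),
\end{equation}
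where $F$ is convex on $\mathbb{S}^N$ and $\nabla F$ is $L$-Lipschitz in the Frobenius norm, with $L>0$. For such functions \cite[Theorem 2.1.5]{nest},
\begin{equation}\label{smooth}
\frac1{2L}\|\nabla F(W')-\nabla F(W)\|_F^2\ \le\ F(W')-F(W)-\nabla F(W)\bullet(W'-W)\ \le\ \frac L2\|W'-W\|_F^2 .
\end{equation}
Let $W^*$ solve \eqref{P}, and put $G^*:=\nabla F(W^*)$, $\mu^*:=\lambda_{\min}(G^*)$ and $H^*:=G^*-\mu^*I\succeq0$. Optimality gives $H^*\bullet W^*=0$, so \eqref{smooth} yields
\begin{equation}\label{opt}
H^*\bullet W+\frac1{2L}\|\nabla F(W)-G^*\|_F^2\le F(W)-F^*\qquad\text{for all }W\in\cS .
\end{equation}
In particular $G^*$ is the same for all solutions. Define the \emph{critical rank} $\rho$ and the scale $\theta$ by
\begin{equation}\label{rho}
\rho:=\min\{r\ge1: H^*\text{ has at most }r\text{ eigenvalues smaller than }L/r\},\qquad\theta:=L/\rho .
\end{equation}
Every instance has a critical rank, and $\rho\le N$. If the $(r+1)$st smallest eigenvalue of $H^*$ is $\Delta>0$, then $\rho\le\max\{r,\lceil L/\Delta\rceil\}$.

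A small critical rank implies neither quadratic growth nor strict complementarity. For example, $F(W)=\frac12W_{22}^2+\sum_{i\ge3}W_{ii}$ has $L=1$ and $\rho=2$ for all $N\ge3$. Its only solution has rank one while $H^*$ has nullity two, and $F$ grows quartically along the matrices $uu^\top$ with $u=(\cos t,\sin t,0,\dots,0)$.

\subsection{Working Faces and Release Steps}

The method keeps a subspace $V$, an iterate $W$ in the \emph{working face} $\cF(V)$, and a lower bound $B\le F^*$. We say that $W$ is \emph{settled in $V$ for $B$} if $W\in\cF(V)$ and
\begin{equation}\label{settled}
\max_{Y\in\cF(V)}\nabla F(W)\bullet(W-Y)\ \le\ \frac{(F(W)-B)^2}{L}.
\end{equation}
The left side equals $\nabla F(W)\bullet W$ minus the least Ritz value of $\nabla F(W)$ on $V$, so the condition is checked by a computation of order $\dim V$. An exact minimizer over $\cF(V)$ is settled.

A \emph{release with budget $T$}, for even $T$, turns $(V,W)$ into a pair $(V',\widetilde W)$ as follows. Write $W=\sum_ix_iu_iu_i^\top$ with orthonormal $u_i$ and $x_1\ge x_2\ge\cdots$, and put $s:=T/2$. If $\rnk(W)\le s$, let $\widetilde W:=W$. Otherwise let
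\[
\widetilde W:=\sum_{i\le s}\Big(x_i+\frac ws\Big)u_iu_i^\top,\qquad w:=\sum_{i>s}x_i .
\]
Let $V'$ be spanned by $\rng(\widetilde W)$ and by the $\min\{s,\dim V\}$ lowest Ritz vectors of $\nabla F(W)$ on $V$. Then $V'\subseteq V$, $\dim V'\le T$ and $\widetilde W\in\cF(V')$. The cost of a release is of second order in the gap.

\begin{prop}\label{release}
Suppose that $T\ge4\rho$, that $\dim V\le2T$, and that $W$ is settled in $V$ for $B$. With $\eps:=F(W)-B$, it holds that $F(\widetilde W)\le F(W)+4\eps^2/\theta$.
\end{prop}

\noindent{\bf Proof:} We may assume $\rnk(W)>s$. Since $\dim V\le4s$ we have $w\le3sx_s$, and hence $\widetilde W\preceq4W$. Let $G:=\nabla F(W)$ and let $\lambda$ be its least Ritz value on $V$. The form $G-\lambda I$ is nonnegative on $V$, so
\[
G\bullet(\widetilde W-W)=(G-\lambda I)\bullet(\widetilde W-W)\le3(G-\lambda I)\bullet W\le3\eps^2/L .
\]
Let $\bar w:=\sum_{i>\rho}x_i$. All but $\rho$ eigenvalues of $H^*$ are at least $\theta$, so the trace inequality and \eqref{opt} give $\theta\bar w\le H^*\bullet W\le\eps$. For $i>s$ we have $x_i\le\bar w/(s-\rho)\le2\bar w/s$. Therefore
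\[
\|\widetilde W-W\|_F^2=\frac{w^2}{s}+\sum_{i>s}x_i^2\le\frac{6\bar w^2}{T}\le\frac{6\rho^2\eps^2}{L^2T}.
\]
By \eqref{smooth}, $F(\widetilde W)-F(W)\le(3+3\rho^2/T)\eps^2/L\le4\rho\eps^2/L$. \qed

\subsection{An In-Face Frank-Wolfe Method with Delayed Release}

Algorithm \ref{alg} groups its iterations into \emph{cycles}. A cycle with budget $T$ has $T$ iterations, and $j$ numbers the cycles that have used the current budget. We write
\[
\eps_k:=F(W_k)-B_{k-1}
\]
for the certified gap on entering iteration $k$, so that $\eps_0=\infty$. If any point produced attains the current lower bound, it is optimal and the method stops. We may therefore assume that all gaps are positive.

\begin{algorithm}[ht]
\caption{In-Face Frank-Wolfe Method with Delayed Release, for problem \eqref{P}}\label{alg}
\begin{algorithmic}
\STATE Choose $\gamma\in[1/2,1)$ and a unit vector $v_{-1}$.
\STATE Set $V_0\gets\spn(v_{-1})$, $W_0\gets v_{-1}v_{-1}^\top$, $B_{-1}\gets-\infty$, $T\gets2$, $j\gets1$.
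\medskip
\STATE At iteration $k$, in a cycle that began at iteration $k_0$:
\STATE 1. Compute $G_k\gets\nabla F(W_k)$ and a unit eigenvector $v_k$ for $\lambda_{\min}(G_k)$.
\STATE \quad\ $B_k\gets\max\{B_{k-1},\ F(W_k)+G_k\bullet(v_kv_k^\top-W_k)\}$.
\STATE 2. $V^+\gets V_k+\spn(v_k)$. Find $W^+$, settled in $V^+$ for $B_k$, with
\STATE \qquad $F(W^+)\le\min_{\alpha\in[0,1]}F(W_k+\alpha(v_kv_k^\top-W_k))$.
\STATE 3. Choose the next face and iterate:
\STATE \quad (a.) (Continue the cycle.) If $k<k_0+T-1$, set $(V_{k+1},W_{k+1})\gets(V^+,W^+)$.
\STATE \quad (b.) (Try a release.) Otherwise the cycle ends. Release $(V^+,W^+)$ with budget $T$
\STATE \qquad\quad to get $(V',\widetilde W)$. Find $W'$, settled in $V'$ for $B_k$, with $F(W')\le F(\widetilde W)$.
\STATE \qquad\quad Put $\eps'\gets F(W')-B_k$. If
\[
\text{(i)}\ \ \frac1{\eps'}\ge\frac1{\eps_{k_0}}+\frac{\gamma T}{4L}\qquad\text{and}\qquad\text{(ii)}\ \ \eps'\le Le^{T-j},
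\]
\STATE \qquad\quad set $(V_{k+1},W_{k+1})\gets(V',W')$ and $j\gets j+1$.
\STATE \quad (c.) (Raise the budget.) If (i) or (ii) fails, set $(V_{k+1},W_{k+1})\gets(V^+,W^+)$,
\STATE \qquad\quad $T\gets2T$ and $j\gets1$.
\end{algorithmic}
\end{algorithm}

Steps (1.) and (2.) are those of the alternating method of \cite[Proposition 1]{fgm}, with the working face in place of the minimal face. That method loses a direction as soon as its weight reaches zero. Here directions are lost only in Step (3b.). A release may raise the objective, and test (i) charges the increase to the progress made during the cycle.

\begin{thm}\label{main}
There is an absolute constant $C$ such that, for every instance of \eqref{P} and some
\[
R\le C\rho\Big(\log_2^2(2\rho)+\frac1{1-\gamma}\Big),
\]
the iterates of Algorithm \ref{alg} satisfy, for all $k\ge1$,
\[
F(W_k)-F^*\le F(W_k)-B_k\le\min\Big\{\frac{4L}{\gamma k},\ Le^{R-k/R}\Big\}
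\]
and
\[
\rnk(W_k)\le\dim V_k\le\min\{k+1,R\}.
\]
Every subspace used in Steps (2.) and (3b.) has dimension at most $R$.
\end{thm}

Since $\cS$ has diameter $\sqrt2$, the first term of the minimum is the bound $2LD^2/k$ of \cite{fgm}, up to the factor $1/\gamma$, which can be made arbitrarily close to $1$.

\medskip
\noindent{\bf Proof:} \emph{The sublinear bound.} At iteration $k$ put $\eps^+:=F(W^+)-B_k$. The definition of $B_k$ gives
\begin{equation}\label{fwgap}
G_k\bullet(W_k-v_kv_k^\top)\ge F(W_k)-B_k .
\end{equation}
By \eqref{smooth}, $\eps^+\le(1-\alpha)(F(W_k)-B_k)+L\alpha^2$ for all $\alpha\in[0,1]$, and $F(W_k)-B_k\le\eps_k$. If $\eps_k\le2L$, then $\alpha=\eps_k/(2L)$ gives $\eps^+\le\eps_k-\eps_k^2/(4L)$. Otherwise $\alpha=1$ gives $\eps^+\le L$. In both cases, as in \cite{fgm},
\begin{equation}\label{recip}
\frac1{\eps^+}\ge\frac1{\eps_k}+\frac1{4L}.
\end{equation}
Together with test (i), this shows that $\eps_k\le4L/(\gamma k)\le8L/k$. It also shows that the gap at the start of a cycle bounds all later gaps.

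Clearly $\dim V_k\le k+1$. By induction, a cycle with budget $T$ starts in dimension at most $T$ and never exceeds dimension $2T$. The main task is thus to bound the budget. Put $\eta:=e^{-14}$, and let $\bar T$ be the least power of two that satisfies
\begin{equation}\label{budget}
T\ge\frac{16\rho}{1-\gamma}\qquad\text{and}\qquad T\ge\frac{8\rho}{\eta}\log_2^2(2T).
\end{equation}
Then $R:=2\bar T$ has the stated size. We show that if the budget reaches $T=\bar T$, both tests are passed in every cycle from then on.

\medskip
\noindent\emph{Test (i).} At the end of a cycle with this budget, Proposition \ref{release} gives
\begin{equation}\label{loss}
\eps'\le\eps^++4(\eps^+)^2/\theta .
\end{equation}
Hence $1/\eps'\ge1/\eps^+-4\rho/L$. By \eqref{recip}, $1/\eps^+\ge1/\eps_{k_0}+T/(4L)$. Test (i) now follows from the first condition in \eqref{budget}.

\medskip
\noindent\emph{A potential on faces.} For $0<\tau\le\theta$ define
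\[
M:=H^*+\theta I,\qquad Q_\tau:=H^*M^{-1}H^*+\tau I .
\]
If the columns of $U$ are a basis of $V$, put
\begin{equation}\label{pot}
\Phi_\tau(V):=\ln\det(U^\top MU)-\ln\det(U^\top Q_\tau U).
\end{equation}
This does not depend on the basis, and it can only increase when $\tau$ decreases. Adding a vector $v\notin V$ changes it by $\ln\big(\dist_M^2(v,V)/\dist_{Q_\tau}^2(v,V)\big)$. Since $Q_\tau\preceq M$, the potential is nonnegative and is nondecreasing in $V$.

An eigenvalue $x$ of $H^*$ gives the eigenvalue $(x+\theta)/\big(x^2/(x+\theta)+\tau\big)$ of $Q_\tau^{-1}M$. This is at most $4$ if $x\ge\theta$, and it is always at most $4\theta/\tau$. By \eqref{rho} and the Courant--Fischer theorem,
\begin{equation}\label{cap}
0\le\Phi_\tau(V)\le\rho\ln(\theta/\tau)+(\dim V)\ln4 .
\end{equation}

Now consider a cycle whose budget satisfies \eqref{budget} and that starts with subspace $V$ and gap $\eps\le\theta/T$. Appendix \ref{app} shows that the subspace $V'$ and the gap $\eps'$ computed in its Step (3b.) satisfy
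\begin{equation}\label{key}
\Phi_{\eta\eps}(V')\ \ge\ \Phi_{\eta\eps}(V)+T\Big(2-\ln\frac{\eps}{\eps'}\Big).
\end{equation}
So a cycle that does little for the gap must improve the face.

\medskip
\noindent\emph{Test (ii).} Suppose that cycles $1,\dots,j-1$ with budget $T=\bar T$ passed both tests, and let $V'$ and $\eps'$ belong to cycle $j$. If $j\le8\rho$, then test (i) gives $\eps'\le8L/T\le Le^{T-j}$.

Otherwise put $J:=j-8\rho$. Each of the last $J$ cycles starts after at least $8\rho T$ iterations, and hence with gap at most $L/(\rho T)=\theta/T$. So \eqref{key} applies to each of them. By test (i) its left side is at most $\Phi_{\eta\eps'}(V')$, and therefore the $J$ inequalities telescope. With $u:=\ln(\theta/\eps')\ge0$, both sides of \eqref{cap} then give
\[
T(2J-u)\ \le\ \Phi_{\eta\eps'}(V')\ \le\ \rho(u+14)+T\ln4\ \le\ T(u+2).
\]
Thus $u\ge J-1$, and $\eps'\le\theta e^{8\rho+1-j}\le Le^{T-j}$. This proves that the budget never exceeds $\bar T$, and the bounds on dimensions follow.

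\medskip
\noindent\emph{The linear bound.} Fix $a\ge0$. If a budget $T$ reaches its cycle number $\lceil T+a\rceil$, then that cycle either doubles the budget or ends with gap at most $Le^{-a}$. So some cycle ends with such a gap within
\[
\sum_{T=2,4,\dots,\bar T}T(T+a+1)\le2\bar T(\bar T+a+1)\le R(R+a)
\]
iterations, and all later gaps are no larger. For $k\ge R^2$ take $a=k/R-R$. For $k<R^2$ use $8L/k\le Le^{R-k/R}$, which holds because $R\ge8$. Finally, $F(W_k)-B_k\le\eps_k$. \qed

\section{Solving Matrix Completion Problems with Delayed Release}\label{completion}

\subsection{Reformulation and the work in one iteration}

We use the standard lifting \cite{js}. Let $N:=m+n$, let $W_{12}$ denote the upper right $m\times n$ block of $W$, and put $F(W):=f(2\delta W_{12})$. The map $W\mapsto2\delta W_{12}$ sends the extreme point generated by a unit vector $(p,q)$ to $2\delta pq^\top$. Here $2\|p\|\|q\|\le1$, with equality when $\|p\|=\|q\|$. So the map sends $\cS$ onto the feasible region of \eqref{mc}, and it does not increase rank. With $Z=2\delta W_{12}$,
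\begin{equation}\label{dil}
\nabla F(W)=\delta\begin{pmatrix}0&(Z-X)_\Omega\\ (Z-X)_\Omega^\top&0\end{pmatrix},
\end{equation}
which is Lipschitz with constant $L=2\delta^2$.

If $(p,q)$ is a leading pair of unit singular vectors of $(Z-X)_\Omega$, then $(p,-q)/\sqrt2$ serves as $v_k$. Step (1.) is therefore the usual Frank-Wolfe subproblem for \eqref{mc}. The problems in Steps (2.) and (3b.) minimize a convex quadratic over a spectrahedron of order at most $R$. They have the same form as the in-face problems of \cite{fgm}, and they need to be solved only to the tolerance \eqref{settled}.

\subsection{Computational guarantees}

Let $Z^*$ solve \eqref{mc}. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $(Z^*-X)_\Omega$, continued by zeros. The number $\sigma_1$ is the Lagrange multiplier of the norm constraint.

\begin{prop}\label{mcprop}
For all $X$, $\Omega$ and $\delta>0$, the matrices $Z^k:=2\delta(W_k)_{12}$ satisfy \eqref{new}, with $R$ as in Theorem \ref{main}. If $f^*>0$, then
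\[
\rho\ \le\ \min\{r\ge1:\ r(\sigma_1-\sigma_{r+1})\ge2\delta\}\ \le\ \left\lceil\frac{4\|X_\Omega\|_F^2}{\sigma_1^2}\right\rceil .
\]
\end{prop}

\noindent{\bf Proof:} The first claim is Theorem \ref{main} with $L=2\delta^2$. By \eqref{dil}, at most $r$ eigenvalues of $H^*$ are smaller than $\delta(\sigma_1-\sigma_{r+1})$, which gives the first bound on $\rho$. Convexity and optimality give
\[
\tfrac12\|X_\Omega\|_F^2=f(0)\ge f^*-\nabla f(Z^*)\bullet Z^*=f^*+\delta\sigma_1 .
\]
So any integer $r\ge4\|X_\Omega\|_F^2/\sigma_1^2$ satisfies $r\ge8f^*/\sigma_1^2$ and $r\ge8\delta/\sigma_1$. Since $\sum_i\sigma_i^2=2f^*$, the former gives $\sigma_{r+1}\le\sigma_1/2$. The latter then gives $r(\sigma_1-\sigma_{r+1})\ge2\delta$. \qed

\medskip
No sampling model or incoherence condition is used. If $f^*=0$, then $\rho=N$, and only the sublinear part of \eqref{new} is independent of the dimensions.

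\subsection{Rank accounting}

Late in the run, most directions in the working face are held in reserve. If the in-face problems are solved exactly, the iterate itself obeys a sharper bound. It comes from a perturbation of complementary slackness, in the spirit of \cite{g21}.

\begin{prop}\label{rank}
Suppose that $W$ minimizes $F$ over a face $\cF(V)$, and let $h:=F(W)-F^*$. Then $\rnk(W)$ is at most the number of eigenvalues of $H^*$ that do not exceed $h+2\sqrt{2Lh}$.
\end{prop}

\noindent{\bf Proof:} Let $G:=\nabla F(W)$. By optimality, every unit vector $x\in\rng(W)$ satisfies $x^\top Gx=G\bullet W$. Hence $x^\top H^*x\le H^*\bullet W+2\|G-G^*\|\le h+2\sqrt{2Lh}$ by \eqref{opt}. The Courant--Fischer theorem completes the proof. \qed

\medskip
With exact in-face solutions and $f^*>0$, the rank of $Z^k$ is therefore eventually at most the multiplicity of $\sigma_1$.

Exact solutions also permit $\gamma=1$, which retains the constant of \cite{fgm}. Indeed, if $T\ge64\rho^2$, then every cycle ends with $\eps^+\le4L/T$, and Proposition \ref{rank} gives $\rnk(W^+)\le\rho$. Thus $\widetilde W=W^+$ and test (i) holds. Replacing the first condition in \eqref{budget} by $T\ge64\rho^2$ proves Theorem \ref{main} for $\gamma=1$ with $R=O(\rho^2)$.

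\section{A Lower Bound for In-Face Methods}\label{lower}

An in-face step on $\cS$ never enlarges the range of the iterate, and a regular step adds one eigenvector to it. So consider any method that starts at $W_0=v_{-1}v_{-1}^\top$ and obeys
\begin{equation}\label{span}
W_t\in\cF\big(\spn(v_{-1},v_0,\dots,v_{t-1})\big),
\end{equation}
where $v_t$ is the eigenvector for $\lambda_{\min}(\nabla F(W_t))$ returned by the oracle. This covers Algorithm \ref{alg}. It also covers the method of \cite{fgm} on $\cS$ with any in-face rule, when only regular steps are counted. The next construction places $r$ copies of Nesterov's tridiagonal quadratic \cite{nest} side by side.

\begin{thm}\label{lb}
For all $r,k\ge1$ there are a convex quadratic instance of \eqref{P} with $\rho\le11r$, a starting vector, and a valid choice of oracle answers, such that every method obeying \eqref{span} has
\[
F(W_k)-F^*\ge\frac{L}{256\,r}\,16^{-k/r}.
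\]
\end{thm}

\noindent{\bf Proof:} Let $q:=k+2$, $\xi:=(2^{-1},\dots,2^{-q})$ and $a:=1/(r(1+\|\xi\|^2))\ge3/(4r)$. Let $J$ be the $q\times q$ tridiagonal matrix with off-diagonal entries $-1$ and diagonal $(2,\dots,2,3/2)$. Then $0\preceq J\preceq4I$, and $(J\xi)_i=-\xi_i/2$ for $i\ge2$. On coordinates $0,\dots,q$ put
\[
A:=\sum_{i=1}^q(e_i-\xi_ie_0)(e_i-\xi_ie_0)^\top .
\]
Its kernel is spanned by $(1,\xi)$. Its other eigenvalues are those of $I+\xi\xi^\top$, and so are at least $1$. For $Y\in\mathbb{S}^{q+1}$, with $y:=(Y_{01},\dots,Y_{0q})$, define
\[
\phi(Y):=a\,A\bullet Y+2(y-a\xi)^\top J(y-a\xi)+(Y_{00}-a)^2 .
\]
Let $N:=r(q+1)$, and let $F(W)$ be the sum of $\phi$ over the $r$ diagonal blocks of $W$. Then $F$ is convex, we may take $L=8$, and $F\ge0$ on $\cS$. The block diagonal matrix with blocks $a(1,\xi)(1,\xi)^\top$ is feasible and has value $0$. So $F^*=0$, and $H^*$ is block diagonal with blocks $aA$. Since $a\ge8/(11r)$, we have $\rho\le11r$.

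Start from coordinate $0$ of the first block. Suppose that all vectors seen so far are supported, in each block $b$, on the coordinates $0,\dots,j_b$. Initially all $j_b$ are zero. The derivative of $\phi$ in $y$ is $4Jy-a(2\xi+4J\xi)$, and its entries beyond $j_b+1$ vanish. So the gradient is block diagonal, and its block $b$ is the direct sum of a matrix on the coordinates $0,\dots,j_b+1$ and of $aI$. The first summand has a diagonal entry equal to $a$, so its least eigenvalue is at most $a$. The oracle can therefore answer with a vector supported on the coordinates $0,\dots,j_b+1$ of a single block $b$.

After $k$ answers $\sum_bj_b\le k$, so at least $r/2$ blocks have $j_b\le2k/r$. In such a block $Y$ of $W_k$, row $j_b+1$ vanishes, and hence
\[
\phi(Y)\ge a\,4^{-j_b-1}Y_{00}+(Y_{00}-a)^2\ge\frac{a^2}{8}\,4^{-j_b}.
\]
The last step treats the cases $Y_{00}\ge a/2$ and $Y_{00}<a/2$ separately. Summing gives $F(W_k)\ge\frac{9}{256r}16^{-k/r}$. \qed

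\medskip
The rank bound is also nearly optimal as a function of $\rho$. For $N=r$ and $F(W)=\frac12\|W-I/r\|_F^2$ we have $\rho=r$, and every sufficiently accurate solution has rank $r$.

\medskip
\noindent{\bf Summary Conclusions.} Delaying the release of faces turns the guarantee of \cite{fgm}, over the spectrahedron and for nuclear norm constraints, into a linear rate at bounded rank. One parameter controls both, and the dependence of the rank and of the asymptotic rate on it is optimal up to a squared logarithm.

The result has limits. It does not cover arbitrary convex sets. The linear term improves on the sublinear one only after about $R^2$ iterations. The constant in \eqref{budget} is large, although the algorithm does not use it, and we report no experiments. Finally, like \cite[Proposition 1]{fgm} and \cite{dfxy}, we count an in-face optimization as part of one iteration, whereas the steps of \cite{g25,g26} need only eigenvectors and line searches.

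\appendix
\section{Appendix -- Remainder of the Proof of Theorem \ref{main}}\label{app}

We prove \eqref{key}. Number the iterations of the cycle $0,\dots,T-1$, and write $(V_T,W_T)$ for its last pair $(V^+,W^+)$. Thus $V=V_0\subseteq\cdots\subseteq V_T$, the values $F(W_t)$ are nonincreasing, and $\eps^+=F(W_T)-B_{T-1}\le\eps\le\theta/T$. For $0\le t\le T$ put
\[
G_t:=\nabla F(W_t),\qquad\mu_t:=\lambda_{\min}(G_t),\qquad H_t:=G_t-\mu_tI,
\]
and set
\[
\tau:=\eta\eps,\qquad\beta:=\sqrt{2L\eps},\qquad b:=\frac{\beta}{\sqrt{\theta\tau}}=\sqrt{2\rho/\eta}.
\]
From \eqref{opt}, Weyl's inequality and the second condition in \eqref{budget},
\begin{equation}\label{local}
\|G_t-G^*\|_F\le\beta\le\frac\theta8,\qquad|\mu_t-\mu^*|\le\beta,\qquad\|H_t-H^*\|\le2\beta,\qquad2b\log_2(2T)\le\sqrt T .
\end{equation}
Each $W_t$ is settled with a gap of at most $\eps$, so
\begin{equation}\label{inface}
G_t\bullet(Y-W_t)\ge-\eps^2/L\ge-\eps/T\qquad\text{for all }Y\in\cF(V_t).
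\end{equation}
We will show that
\begin{align}
\Phi_\tau(V_T)&\ge\Phi_\tau(V_0)+T\ln\frac{\eps^+}{4\tau}-6T,\label{grow}\\
\Phi_\tau(V')&\ge\Phi_\tau(V_T)-4T.\label{shrink}
\end{align}
By \eqref{loss}, $\eps'\le(1+4/T)\eps^+$, and so $\eps^+/4\ge e^{-2}\eps'$. Since $\tau=e^{-14}\eps$, adding \eqref{grow} and \eqref{shrink} gives \eqref{key}.

\medskip
\noindent{\bf Growth of the face: proof of \eqref{grow}.} If $\eps^+<2\eps/T$, then $\eps^+<\tau$, and \eqref{grow} follows from the monotonicity of $\Phi_\tau$. So assume $\eps^+\ge2\eps/T$, and put $\omega:=\eps^+/2$.

\emph{Each new vector is far from the old subspace.} Let $t<T$. By \eqref{fwgap}, $H_t\bullet W_t\ge F(W_t)-B_t\ge\eps^+$. Then \eqref{inface} gives $x^\top H_tx\ge\omega\|x\|^2$ for all $x\in V_t$. By \eqref{local}, $M\succeq H_t+\frac34\theta I\succeq H_t+\omega I$. Since $H_tv_t=0$, every $x\in V_t$ satisfies
\[
(v_t-x)^\top M(v_t-x)\ge\omega\big(\|x\|^2+\|v_t-x\|^2\big)\ge\omega/2 .
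\]
Thus $\dist_M^2(v_t,V_t)\ge\eps^+/4$.

Let $K:=[v_0,\dots,v_{T-1}]$. A basis of $V_0$ followed by the columns of $K$ is then a basis of $V_T$. Expand its Gram determinant for $M$ as a product of successive squared distances, and bound its Gram determinant for $Q_\tau$ by Fischer's inequality. This gives
\[
\Phi_\tau(V_T)-\Phi_\tau(V_0)\ge T\ln(\eps^+/4)-\ln\det(K^\top Q_\tau K).
\]
It remains to show that $\det(K^\top Q_\tau K)\le\tau^Te^{6T}$.

\emph{The residuals have small nuclear norm.} Let $E$ be the matrix with columns $(G^*-G_t)v_t$, for $0\le t<T$. We claim that
\begin{equation}\label{chain}
\|E\|_{N1}\le\beta\sqrt T\log_2(2T).
\end{equation}
For $a<t$ we have $W_a\in\cF(V_t)$, because no direction is released during the cycle. So \eqref{smooth} and \eqref{inface} give
\begin{equation}\label{nested}
\|G_t-G_a\|_F^2\le2L\big(F(W_a)-F(W_t)+\eps/T\big).
\end{equation}
With $t_i:=2^i\lfloor t/2^i\rfloor$, write
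\[
G_t-G^*=(G_0-G^*)+\sum_{i=0}^{\log_2T-1}(G_{t_i}-G_{t_{i+1}}).
\]
We use the inequality $\|AA'\|_{N1}\le\|A\|_F\|A'\|_F$. The first term contributes at most $\|G_0-G^*\|_F\|K\|_F\le\beta\sqrt T$ to $\|E\|_{N1}$. The term of index $i$ equals $G_{a+2^i}-G_a$ on the $2^i$ columns with $a+2^i\le t<a+2^{i+1}$, where $a$ runs over the $T/2^{i+1}$ multiples of $2^{i+1}$ in $[0,T)$. It vanishes on the other columns. Its contribution is at most
\[
\sum_a2^{i/2}\|G_{a+2^i}-G_a\|_F\le\sqrt{T/2}\,\Big(\sum_a\|G_{a+2^i}-G_a\|_F^2\Big)^{1/2}\le\sqrt{T/2}\,\sqrt{4L\eps}=\beta\sqrt T .
\]
Here we summed \eqref{nested} over disjoint intervals and used $F(W_0)-F^*\le\eps$. This proves \eqref{chain}.

Since $H_tv_t=0$, we have $H^*K=E+KD$, where $D:=\mathrm{Diag}(\mu_t-\mu^*)$ and $\|D\|\le\theta/8$. Let $P$ project onto the eigenvectors of $H^*$ with eigenvalues smaller than $\theta$, so that $\rnk(P)\le\rho$. Since $H^*\succeq\theta I$ on the range of $I-P$, we have $\|(I-P)K\|_{N1}\le\|(I-P)H^*K\|_{N1}/\theta$. Hence
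\[
\|(I-P)H^*K\|_{N1}\le\|E\|_{N1}+\tfrac18\|(I-P)H^*K\|_{N1},
\]
and therefore
\begin{equation}\label{high}
\|(I-P)H^*K\|_{N1}\le2\beta\sqrt T\log_2(2T).
\end{equation}

\emph{The determinant.} Let $\varphi(A):=\sum_i\ln(1+\sigma_i(A))$, summed over the singular values of $A$. Rotfel'd's inequality \cite[Section IV.2]{bhatia} states that $\sum_i\psi(\sigma_i(A))$ is subadditive in $A$ for every nonnegative concave $\psi$ on $[0,\infty)$ with $\psi(0)=0$. So $\varphi$ is subadditive. Moreover $\varphi(A)\le\|A\|_{N1}$ and $\det(A^\top A)\le e^{2\varphi(A)}$. Now $K^\top Q_\tau K=\tau A^\top A$ for
\[
A:=\begin{pmatrix}(\tau M)^{-1/2}PH^*K\\0\end{pmatrix}+\begin{pmatrix}(\tau M)^{-1/2}(I-P)H^*K\\0\end{pmatrix}+\begin{pmatrix}0\\K\end{pmatrix}.
\]
Each column of $H^*K$ has length at most $2\beta$. So the first summand has rank at most $\rho$ and norm at most $2b\sqrt T\le T$, and its value under $\varphi$ is at most $\rho\ln(1+T)\le T$. By \eqref{high} and \eqref{local}, the second summand has nuclear norm at most $2b\sqrt T\log_2(2T)\le T$. The third has $T$ unit columns, so its nuclear norm is at most $T$. Hence $\varphi(A)\le3T$, which proves \eqref{grow}.

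\medskip
\noindent{\bf Release of the face: proof of \eqref{shrink}.} Let $V''\subseteq V'$ be the span of the retained Ritz vectors of $G_T$. By monotonicity it suffices to prove \eqref{shrink} with $V''$ in place of $V'$, and we may assume $V''\ne V_T$. The remaining Ritz vectors span a subspace of dimension $d\le3T/2$. Let the columns of $U$ be a basis of this subspace with $U^\top MU=I$. Then $\|U\|^2\le1/\theta$.

Put $\widehat H:=G_T-\mu^*I=H^*+(G_T-G^*)$, which has the same Ritz vectors as $G_T$. By \eqref{local}, at most $\rho\le T/2$ of its eigenvalues are smaller than $7\theta/8$. By interlacing, its Ritz values on the range of $U$ are therefore at least $7\theta/8$. Since $M\preceq\widehat H+\frac98\theta I$, it follows that $U^\top\widehat HU\succeq I/3$.

Let $Y$ be obtained from $U$ by subtracting the $Q_\tau$-orthogonal projection of each column onto $V''$. Taking Schur complements in \eqref{pot} gives
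\[
\Phi_\tau(V_T)-\Phi_\tau(V'')\le\ln\det(U^\top MU)-\ln\det(Y^\top Q_\tau Y)=-\ln\det(Y^\top Q_\tau Y).
\]
Define
\[
A_1:=\begin{pmatrix}M^{1/2}U\\ \tau^{-1/2}(G_T-G^*)U\end{pmatrix},\qquad A_2:=\begin{pmatrix}M^{-1/2}H^*Y\\ \tau^{1/2}Y\end{pmatrix}.
\]
Then $A_2^\top A_2=Y^\top Q_\tau Y$. Distinct Ritz vectors are $\widehat H$-orthogonal, so
\[
A_1^\top A_2=U^\top\widehat HY=U^\top\widehat HU\succeq I/3 .
\]
Also
\[
\ln\det(A_1^\top A_1)=\ln\det\big(I+U^\top(G_T-G^*)^2U/\tau\big)\le\frac{\|(G_T-G^*)U\|_F^2}{\tau}\le b^2\le\frac T4 .
\]
The Cauchy--Binet formula and the Cauchy--Schwarz inequality give $\det(A_1^\top A_2)^2\le\det(A_1^\top A_1)\det(A_2^\top A_2)$. Consequently
\[
-\ln\det(Y^\top Q_\tau Y)\le d\ln9+T/4\le4T .
\]
This proves \eqref{shrink} and completes the proof of Theorem \ref{main}. \qed

\end{document}
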